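# Limit Laws and Tuning-Free Inference for Quantile Regression with Derivative Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic models often restrict the derivatives of quantile regression coefficients with respect to the quantile index, and structural parameters often depend on such derivatives. Kono (2025) imposes these restrictions through a linear program, but obtains a limit distribution only when the true coefficients are polynomials.

We derive the pointwise limit law of the estimated derivatives in the nonparametric case. The restriction is a linear differential inequality of any order $k\ge2$, with values in any closed convex cone that contains no line. It must hold strictly at the quantile of interest, near which the coefficients are $k$ times continuously differentiable and the conditional density is Lipschitz. The program is solved with no sieve or with a fine spline sieve. For $1\le j<k$, the error in the $j$-th derivative, multiplied by $n^{(k-j)/(2k-1)}$, converges to the $j$-th derivative of a constrained least-squares projection of vector Brownian motion. We prove that this projection exists and is unique, and that its derivative of order $k-1$ is symmetrically distributed.

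For first-price auctions with linear value quantiles, this gives a cube-root limit law for valuations. It also gives pointwise confidence intervals with exact asymptotic coverage that require no bandwidth and no variance estimate. Under Myerson regularity, such intervals are available for the optimal reserve price.

## 1 Introduction

In structural applications of quantile regression, the parameter of interest often involves a derivative of the coefficient function $u\mapsto\beta(u)$. In a first-price auction, valuations depend on the first derivative of the bid coefficients, and the optimal reserve price depends on the second. The estimator of Koenker and Bassett (1978) is a step function of $u$, so these objects are normally estimated by smoothing. Inference then depends on a bandwidth and on a treatment of the smoothing bias.

Kono (2025) estimates the whole function $\beta$ by a linear program (LP), building on Carlier et al. (2016), and adds the differential inequalities implied by economic theory. He proves consistency however fast the degree of his polynomial sieve grows. His distribution theory, however, assumes that $\beta$ is a polynomial and keeps the degree fixed. He leaves the nonparametric distribution as an open question.

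This paper answers that question for the derivatives, when the LP is solved with no sieve or with a fine spline sieve. A restriction of order $k\ge2$ that is slack in the population is nevertheless active in the sample, and it smooths the estimate over a window of width $n^{-1/(2k-1)}$. Theorem 3.1 identifies the limit of the estimator in this window. It allows any fixed number of covariates, non-polyhedral cones, a misspecified linear model, and restrictions that bind at other quantiles.

The limit depends on unknown matrices and on the geometry of the cone. Theorem 3.2 shows that its highest derivative is always symmetric, and that the linear combinations needed for auctions have no atoms. Consequently, the range of the estimates from six disjoint subsamples is a confidence interval with limiting coverage $31/32$.

The main difficulty is localization. The cone couples the coordinates of $\beta$, so we cannot use a min–max formula or a convex minorant. We instead modify the estimator on a short interval and repair the constraint violation this creates. The repair yields an inequality that improves the error bound each time the interval shrinks. The same device identifies the limit and proves its uniqueness.

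All results concern a fixed quantile and a fixed distribution. In the auction model they cover Kono's polynomial estimator when its degree is sufficiently large, but we do not determine how large.

We close with related work. Bondell et al. (2010) study non-crossing constraints on a grid of quantiles, and Parker (2019) studies constraints that involve no derivatives in $u$. For auctions without covariates, the estimators of Luo and Wan (2018) and Pinkse and Schurter (2019) are tuning-free and have Chernoff limits; these are the closest results to our Theorem 4.1. Gimenes and Guerre (2022) allow covariates but use a bandwidth. Our limit process is in the spirit of the one that Groeneboom et al. (2001) construct for scalar convex estimation. Balabdaoui and Wellner (2007) treat higher orders for scalar densities, conditionally on an interpolation conjecture. Our iteration over scales adapts the excess-decay method of regularity theory (Giaquinta, 1983), and gluing competitors is a standard idea in $\Gamma$-convergence (Dal Maso, 1993). The confidence interval is that of Hartigan (1969) and Kuchibhotla et al. (2024); our contribution is to prove its validity here.

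### 1.1 Motivating Example

Consider first-price auctions with $I\ge2$ symmetric risk-neutral bidders, independent private values and no binding reserve price. Suppose the value quantile function given covariates $x$ is $x'\gamma(u)$. Then the equilibrium bid quantile function is $x'\beta(u)$, where

$$\beta(u)=(T\gamma)(u):=(I-1)\int_0^1\gamma(us)s^{I-2}ds,\qquad \gamma=\beta+\frac{u}{I-1}D\beta \tag{1}$$

(Gimenes and Guerre, 2022). Let $\mathcal X$ be the covariate support, and put $C_{\mathcal X}:=\{v:x'v\ge0\text{ for all }x\in\mathcal X\}$. Monotone bidding requires $D\gamma\in C_{\mathcal X}$, that is,

$$D^2\beta+(I/u)D\beta\in C_{\mathcal X}. \tag{2}$$

If $\gamma$ is a step function with jumps on a grid $\Gamma$, the admissible bid coefficients are

$$b(u)=v_0+\sum_{a\in\Gamma}v_a\big(1-(a/u)^{I-1}\big)_+,\qquad v_0\in\mathbb R^p,\quad v_a\in C_{\mathcal X}.$$

Fitting them is a finite-dimensional convex program. Under the conditions of Theorem 4.1, every grid of mesh $o(n^{-1/3})$ gives the same limit law for the estimated valuations.

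## 2 Shape-Constrained Estimation

### 2.1 The Model

We observe $L$ i.i.d. clusters of fixed size $I\ge1$, and write $n=LI$. A cluster consists of a regressor $X\in\mathbb R^p$ and $I$ outcomes that are i.i.d. given $X$. Ordinary random sampling is the case $I=1$. The first coordinate of $X$ is one, its support $\mathcal X$ is compact, and $\mathbb E|Y|<\infty$.

Let $\mathbb P_n$ denote the average over the $n$ observations, and let $\rho_u(e):=e(u-\mathbf 1\{e<0\})$. Fix $u_0\in(0,1)$ and an integer $k\ge2$.

**Assumption QR.** For each $u\in(0,1)$, the map $b\mapsto\mathbb E\rho_u(Y-X'b)$ has a unique minimizer $\beta(u)$.

**Assumption LD.** The function $\beta$ is $C^k$ near $u_0$, and $\min_{x\in\mathcal X}x'D\beta(u_0)>0$. For some $\eta>0$, the law of $Y$ given $X=x$ has a density $f(\cdot\mid x)$ on $\{y:|y-x'\beta(u_0)|<\eta\}$ that is bounded and Lipschitz, uniformly in $x$. The matrix $H:=\mathbb E[f(X'\beta(u_0)\mid X)XX']$ is positive definite.

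Under Assumption LD, the matrix

$$\Sigma:=\mathbb E\big[f(X'\beta(u_0)\mid X)\,X'D\beta(u_0)\,XX'\big]$$

is also positive definite. It equals $\mathbb E[XX']$ when the conditional quantiles are linear in $x$.

### 2.2 Class of Shape Restrictions

Let $\mathcal A:=D^k+\sum_{j<k}a_j(u)D^j$ have scalar coefficients in $C^\infty(0,1)$. Let $C\subset\mathbb R^p$ be a closed convex cone containing no line. We consider integrable functions $b:(0,1)\to\mathbb R^p$ whose $k$-th derivative is a locally finite measure, and impose

$$\mathcal Ab\in C,\qquad \big(u,b(u),\dots,D^{k-1}b(u)\big)\in\mathcal O\quad\text{for almost every }u. \tag{3}$$

The first condition says that the measure $\mathcal Ab$ takes values in $C$. The Borel set $\mathcal O$ collects any restrictions of lower order, such as non-crossing or monotonicity in a covariate.

**Assumption SL.** The vector $\kappa:=\mathcal A\beta(u_0)$ is interior to $C$, and $(u_0,\beta(u_0),\dots,D^{k-1}\beta(u_0))$ is interior to $\mathcal O$.

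### 2.3 The Estimator

Define

$$m_n(u,b):=\mathbb P_n\rho_u(Y-X'b),\qquad M_n(b):=\int_0^1m_n(u,b(u))\,du.$$

On non-crossing functions, $M_n$ is the objective of Kono's LP up to a constant. Indeed, let $\sigma$ be the antiderivative of $b$ with mean zero, so that $\sigma(0)=-\int_0^1(1-u)b\,du$. If $x'b$ is nondecreasing, then

$$\sup_{u}\{uy-x'\sigma(u)\}=\int_0^1\big[(y-x'b)_++(1-u)x'b\big]du=\int_0^1\rho_u(y-x'b)\,du+\frac y2. \tag{4}$$

Let the knot set $\Gamma_n$ be either $(0,1)$ or a finite subset of it, and put $\delta_n:=\sup_{u\in(0,1)}\operatorname{dist}(u,\Gamma_n)$. Let $\mathcal B_n$ be the set of functions that satisfy (3) and for which $\mathcal Ab$ is carried by $\Gamma_n$. Finally, put

$$h=h_n:=n^{-1/(2k-1)}.$$

**Assumption AP.**

(a) $\delta_n=o(h)$.

(b) $\inf_{b\in\mathcal B_n}\int_0^1|b-\beta|\,du\to0$.

(c) The estimator $\hat\beta_n\in\mathcal B_n$ is measurable, and $\tau_n:=M_n(\hat\beta_n)-\inf_{\mathcal B_n}M_n=o_p(h^{2k+1})$.

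Part (b) holds when $\Gamma_n=(0,1)$ and $\beta$ belongs to the class in Section 2.2. Parts (a) and (c) are numerical tolerances and involve no trade-off. For example, $\delta_n\le n^{-1/2}$ and $\tau_n\le n^{-2}$ suffice for every $k$.

## 3 Asymptotic Properties

### 3.1 Limit Distribution

For a continuous path $B:\mathbb R\to\mathbb R^p$, let $\Phi_B(t,v):=\frac12v'Hv-v'B(t)$. We call $w:\mathbb R\to\mathbb R^p$ a *projection* of $B$ if the following hold.

- **(P1)** $D^kw+\kappa\in C$.
- **(P2)** $w(t)=o(|t|^k)$ as $|t|\to\infty$.
- **(P3)** $\int[\Phi_B(t,\bar w(t))-\Phi_B(t,w(t))]\,dt\ge0$ whenever $\bar w$ satisfies (P1) and equals $w$ outside a compact set.

Thus $w+\kappa t^k/k!$ is a least-squares fit to $H^{-1}B+\kappa t^k/k!$, in the metric $H$, among functions whose $k$-th derivative lies in $C$.

Define

$$S_n(u):=\mathbb P_nX\big(u-\mathbf 1\{Y\le X'\beta(u)\}\big),\qquad \zeta_n:=H^{-1}S_n(u_0),$$

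$$w_n(t):=h^{-k}\big\{\hat\beta_n(u_0+ht)-\beta(u_0+ht)-\zeta_n\big\}.$$

The vector $\zeta_n=O_p(n^{-1/2})$ is the usual linear term of the Koenker–Bassett estimator.

**Theorem 3.1.** *Suppose that Assumptions QR, LD, SL and AP hold. Let $B$ be a two-sided Brownian motion with $B(0)=0$ and $\operatorname{Var}B(1)=\Sigma$.*

*(i) Almost surely, $B$ has exactly one projection $W$, and $W$ is a measurable function of $B$.*

*(ii) For $j<k$, the function $D^jw_n$ is $O_p(1)$ uniformly on compact sets. If $t_n$ converges in probability to a constant $t$, then*

$$\big(D^jw_n(t_n)\big)_{0\le j<k}\Rightarrow\big(D^jW(t)\big)_{0\le j<k}.$$

*In particular, $\hat\beta_n(u_0)-\beta(u_0)=\zeta_n+O_p(h^k)$, and jointly for $1\le j<k$,*

$$n^{\frac{k-j}{2k-1}}\big\{D^j\hat\beta_n(u_0)-D^j\beta(u_0)\big\}\Rightarrow D^jW(0).$$

The law of $W$ depends only on $(k,C,\kappa,H,\Sigma)$. It is unaffected by the knot set and by the lower-order restrictions.

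### 3.2 Inference

The following properties hold for all values of these nuisance parameters.

**Theorem 3.2.** *Let $W$ be the process in Theorem 3.1.*

*(i) The process $(DW,\dots,D^{k-1}W)$ is stationary, and $D^{k-1}W(0)$ has the same law as $-D^{k-1}W(0)$.*

*(ii) There is $K<\infty$ such that $\mathbb P(|D^{k-1}W(0)|>s)\le K\exp(-s^{2k-1}/K)$ for all $s>0$.*

*(iii) The measure $D^kW+\kappa$ is almost surely singular. If $x'\kappa\ne0$, the law of $x'D^{k-1}W(0)$ has no atoms.*

Split the clusters, without looking at the data, into a fixed number $G\ge2$ of groups of nearly equal size. For a scalar parameter $\theta$, let $\mathrm{CI}_G$ be the interval from the smallest to the largest of the $G$ plug-in estimates.

**Corollary 3.3.** *Let $\theta=x'D^{k-1}\beta(u_0)+\sum_{j<k-1}c_j'D^j\beta(u_0)$ for fixed vectors $x,c_j$ with $x'\kappa\neq0$. If the assumptions of Theorem 3.1 hold in each group, then*

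$$\mathbb P(\theta\in\mathrm{CI}_G)\to1-2^{1-G},$$

*and the length of $\mathrm{CI}_G$ is $O_p(n^{-1/(2k-1)})$.*

## 4 Application to First-Price Auctions

We return to Section 1.1, with auctions as clusters and bids as outcomes. The estimator of the value coefficients is $\hat\gamma_n:=\hat\beta_n+uD\hat\beta_n/(I-1)$.

**Assumption AU.** The matrix $\mathbb E[XX']$ is nonsingular. The function $\gamma$ is continuous on $[0,1]$ and $C^1$ near $u_0$. For all $x\in\mathcal X$, the function $x'\gamma$ is strictly increasing and $x'D\gamma(u_0)>0$.

In this model $H=\mathbb E[XX'/X'D\beta(u_0)]$ and $\Sigma=\mathbb E[XX']$.

### 4.1 Valuations

**Theorem 4.1.** *Impose (2) and non-crossing. Suppose that Assumption AU holds, $\delta_n=o(n^{-1/3})$ and $\tau_n=o_p(n^{-5/3})$. Let $W$ correspond to $k=2$, $C=C_{\mathcal X}$ and $\kappa=(I-1)D\gamma(u_0)/u_0$. Then*

$$n^{1/3}\{\hat\gamma_n(u_0)-\gamma(u_0)\}\Rightarrow\frac{u_0}{I-1}DW(0).$$

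*For each $x\in\mathcal X$, the interval $\mathrm{CI}_G$ for the valuation $x'\gamma(u_0)$ has limiting coverage $1-2^{1-G}$ and length $O_p(n^{-1/3})$.*

*Moreover, there is a sequence $\bar J_n$, depending on the distribution of the data, such that these conclusions hold for the polynomial estimator of Kono (2025, program (20) with $\varepsilon=0$) whenever its degree satisfies $J_n\ge\bar J_n$.*

### 4.2 Reserve Prices

The virtual value at quantile $u$ is $x'\alpha(u)$, where $\alpha:=\gamma-(1-u)D\gamma$. Regularity in the sense of Myerson (1981) requires $D\alpha\in C_{\mathcal X}$. This is a restriction of the form (3), with

$$k=3,\qquad \mathcal A\beta=-\frac{I-1}{u(1-u)}D\alpha,\qquad C=-C_{\mathcal X}.$$

Fix $x\in\mathcal X$ and a seller's value $v_*$, and suppose that $x'\alpha(u_0)=v_*$. The optimal reserve price is then $r^*=x'\gamma(u_0)$. We estimate it by

$$\hat r_n:=x'\hat\gamma_n(\hat u_n),\qquad \hat u_n:=\inf\{u:x'\hat\alpha_n(u)\ge v_*\},$$

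where $\hat\alpha_n:=\hat\gamma_n-(1-u)D\hat\gamma_n$. If $\hat u_n\notin(0,1)$, define $\hat r_n$ arbitrarily.

**Theorem 4.2.** *Impose regularity, (2) and non-crossing. In addition to Assumption AU, suppose that $\gamma$ is $C^1$ on $(0,1)$ and $C^2$ near $u_0$, that regularity holds, and that $D\alpha(u_0)$ is interior to $C_{\mathcal X}$. Let $\delta_n=o(n^{-1/5})$ and $\tau_n=o_p(n^{-7/5})$. Then, with $W$ the corresponding process of order three,*

$$n^{2/5}\{\hat\gamma_n(u_0)-\gamma(u_0)\}\Rightarrow\frac{u_0}{I-1}DW(0),$$

$$n^{1/5}(\hat r_n-r^*)\Rightarrow\frac{u_0(1-u_0)}{I-1}\,\frac{x'D\gamma(u_0)}{x'D\alpha(u_0)}\,x'D^2W(0).$$

*The interval $\mathrm{CI}_G$ for $r^*$ has limiting coverage $1-2^{1-G}$ and length $O_p(n^{-1/5})$.*

## 5 Concluding Remarks

A differential inequality that holds strictly at a given quantile can replace a bandwidth there, for inference as well as for estimation. Three problems remain open: restrictions that bind at the quantile of interest, simultaneous confidence bands, and the smallest polynomial degree for which Theorem 4.1 holds. We have not studied finite-sample coverage.

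## A Notation

Derivatives are distributional, and $D^{k-1}w$ denotes the right-continuous version. A function is identified with the measure of which it is the density. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken over $(-3,3)$. We write

$$\|w\|_*:=\max_{j<k}\sup_{[-2,2]}|D^jw|,\qquad w^{[R]}(t):=R^{-k}w(Rt).$$

For an operator $\mathcal L$ of order $k$, let $[\mathcal L,\phi]w:=\mathcal L(\phi w)-\phi\mathcal Lw$. This involves only derivatives of $w$ of order below $k$, and it vanishes where $\phi$ is locally constant.

The dual cone $C^*$ has nonempty interior because $C$ contains no line. Fix $c_0>0$ such that the closed ball of radius $2c_0$ about $\kappa$ lies in $C$. Let $c_H$ be the smallest eigenvalue of $H$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is positive exactly on $(-1,1)$. The constant $K$ may change from line to line.

We use the following consequence of Helly's theorem. Suppose that $w_n\to w$ in $L^1$ on a compact interval, that the derivatives of order below $k$ are uniformly bounded, and that $D^kw_n$ is bounded in total variation. Then $D^jw_n\to D^jw$ uniformly for $j\le k-2$, and in $L^1$ for $j=k-1$.

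## B Localization

This appendix is deterministic. Call $(\mathcal L,\lambda)$ a *standard pair* if:

- $\mathcal L=D^k+\sum_{j<k}\tilde a_jD^j$ has smooth scalar coefficients of $C^k[-3,3]$-norm at most one;
- $\lambda$ is continuous and $|\lambda-\kappa|\le c_0$.

Let $\Gamma$ be a closed set that comes within $\delta$ of every point of $[-3,3]$. Call $w$ *feasible* if, on $(-3,3)$, the measure $\mathcal Lw+\lambda$ lies in $C$ and is carried by $\Gamma$.

Let $g(\cdot,s)$ solve $\mathcal Lg=0$ with $\partial_t^jg(s,s)=\mathbf 1\{j=k-1\}$ for $j<k$. Put $\mathcal G\nu(t):=\int_{s\le t}g(t,s)\,d\nu(s)$. Variation of constants gives three facts.

1. $\mathcal L\mathcal G\nu=\nu$, and the derivatives of $\mathcal G\nu$ of order below $k$ are bounded by $K$ times the total variation of $\nu$.
2. Since $k\ge2$, the map $s\mapsto g(t,s)\mathbf 1\{s\le t\}$ is Lipschitz.
3. We have $g(t,s)=\sum_{i=1}^kz_i(t)y_i(s)$, where $(z_i)$ is the basis of $\ker\mathcal L$ with identity Wronskian matrix at zero, and $(y_i)$ is a basis of the kernel of the adjoint $\mathcal L^*$. Hence, if $\int y_i\,d\nu=0$ for all $i$, then $\mathcal G\nu$ vanishes outside the convex hull of the support of $\nu$.

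By the Arzelà–Ascoli theorem and continuous dependence on coefficients, these bases are bounded in $C^k$ and uniformly linearly independent on any fixed interval. All constants below are therefore uniform over standard pairs.

**Lemma B.1.** *Suppose that $\mathcal Lw+\lambda=\mu+f$, where $\mu\in C$ and $\|w\|_1+\|f\|_1\le1$. Then, on $(-5/2,5/2)$, the total variation of $\mu$ and the derivatives of $w$ of order below $k$ are at most $K$. If $f=0$, then $\ell'D^kw\ge-K$ on that interval for every unit vector $\ell\in C^*$, and*

$$\|w\|_*\le K\|w\|_1^{1/(k+1)}.$$

*Proof.* Take $\ell_0$ interior to $C^*$, so that $|v|\le K\ell_0'v$ for $v\in C$. Integrate $\ell_0'\mu$ against a smooth cutoff equal to one on $[-5/2,5/2]$, and move $\mathcal L$ onto the cutoff. This bounds the total variation of $\mu$, and hence that of $\mathcal Lw$.

On $(-5/2,5/2)$, the function $w$ is the sum of $\mathcal G$ applied to the restriction of $\mathcal Lw$ and a homogeneous solution. The latter has bounded $L^1$ norm, so the derivatives of $w$ are bounded.

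If $f=0$, the equation now gives $\ell'D^kw\ge-K$. Let $|t|\le2$ and $0<s\le1/2$. Average $\ell'D^{k-1}w$ against smooth probability densities on $(t,t+s)$ and on $(t-s,t)$, and integrate by parts $k-1$ times. The one-sided bound yields

$$|\ell'D^{k-1}w(t)|\le K(s^{-k}\|w\|_1+s).$$

Take $s=\frac12\|w\|_1^{1/(k+1)}$ and use that $C^*$ spans $\mathbb R^p$. On $[-2,2]$, the lower derivatives are bounded by $K(\|w\|_1+\sup|D^{k-1}w|)$. ∎

**Lemma B.2 (Repair).** *There is $\varepsilon_1\in(0,1]$ with the following property. Suppose that $\mathcal Lw+\lambda=\mu+f$ with $\mu\in C$. Suppose that, outside $[-1,1]$, $f$ vanishes and $\mu$ is carried by $\Gamma$. If $\|w\|_1+\|f\|_1+\delta\le\varepsilon_1$, then there is $\omega$, supported in $[-2,2]$, such that $w+\omega$ is feasible and*

$$\sup|\omega|\le K(\|f\|_1+\delta),\qquad\|\omega\|_*\le K.$$

*Proof.* Let $\mu_1$ be the restriction of $\mu$ to $[-1,1]$, and let $\pi$ be a Borel nearest-point map onto $\Gamma$. For $\vartheta\in[0,1]$ and $q=\sum_jq_jy_j$ with $q_j\in\mathbb R^p$, define

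$$\tilde\mu:=(1-\vartheta\chi)\mu_1+\chi(\vartheta\lambda+q),\qquad\nu:=\pi_\#\tilde\mu-\mu_1-f,$$

where $\pi_\#$ denotes the image measure. We have

$$\tilde\mu-\mu_1-f=\chi q-\vartheta\chi\mathcal Lw-(1-\vartheta\chi)f. \tag{5}$$

Also $|\int y_i\chi\,\mathcal Lw|=|\int\mathcal L^*(y_i\chi)\,w|\le K\|w\|_1$. Together with Lemma B.1, this gives

$$\int y_i\,d\nu=\sum_jq_j\int\chi\,y_j\,(y_i\circ\pi)\,dt+r_i,\qquad |r_i|\le K(\vartheta\|w\|_1+\|f\|_1+\delta),$$

where $r_i$ does not depend on $q$.

For small $\delta$ the matrix in this system has a bounded inverse. We may therefore choose $q$ so that $\int y_i\,d\nu=0$ for all $i$, with

$$\sup|q|\le K_1(\vartheta\|w\|_1+\|f\|_1+\delta).$$

Take $\vartheta=2K_1(\|f\|_1+\delta)/c_0$. If $\varepsilon_1$ is small, then $\vartheta\le1$ and $\sup|q|\le c_0\vartheta$. Hence $\tilde\mu\in C$.

Put $\omega:=\mathcal G\nu$. It is supported in $[-1-\delta,1+\delta]$. Moreover,

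$$\mathcal L(w+\omega)+\lambda=(\mu-\mu_1)+\pi_\#\tilde\mu,$$

so $w+\omega$ is feasible. The measure (5) has total variation at most $K(\|f\|_1+\delta)$. By fact 2, replacing $\tilde\mu$ by $\pi_\#\tilde\mu$ changes its image under $\mathcal G$ by at most $K\delta$. This proves the first bound, and fact 1 gives the second. ∎

**Lemma B.3 (Decay).** *There are $\varepsilon_2\in(0,1/3]$ and $K_2<\infty$ with the following property. Let $F(t,\cdot)$ be convex, with a subgradient satisfying*

$$|\nabla F(t,v)-Hv|\le\tfrac12c_H|v|+e(t)\qquad\text{for }|t|<3,\ |v|\le1.$$

*Let $w$ be feasible. Suppose that $\int[F(t,w)-F(t,\bar w)]\,dt\le\tau$ for every feasible $\bar w$ that equals $w$ outside $[-2,2]$ and has $\|\bar w\|_*\le K_2$. If $\|w\|_2+\delta\le\varepsilon_2$, then*

$$\|w^{[1/6]}\|_2\le\tfrac12\|w\|_2+K(\|e\|_2+\delta+\sqrt\tau).$$

*Proof.* Put $\varepsilon:=\|w\|_2$, $m:=2k(k+1)$ and $\phi(t):=(1-t^2)_+^m$. Let $a:=[\mathcal L,\phi]w$. By Lemma B.1,

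$$|a(t)|\le K\varepsilon^{1/(k+1)}(1-t^2)_+^{m-k}.$$

Where $|a|>c_0\phi$, this forces $(1-t^2)^k\le K\varepsilon^{1/(k+1)}$, and hence $|a|\le K\varepsilon^2$. Now

$$\mathcal L((1-\phi)w)+\lambda=\Big[(1-\phi)(\mathcal Lw+\lambda)+\phi\lambda-a\mathbf 1\{|a|\le c_0\phi\}\Big]-a\mathbf 1\{|a|>c_0\phi\},$$

and the bracket lies in $C$. Lemma B.2 gives a feasible $\bar w=(1-\phi)w+\omega$ with

$$\bar\omega:=\sup|\omega|\le K(\varepsilon^2+\delta).$$

Its norm $\|\bar w\|_*$ is bounded by a constant, which we take as $K_2$. For small $\varepsilon_2$, both $|w|$ and $|\bar w|$ are at most one on $[-2,2]$. Therefore

$$\int[F(t,w)-F(t,(1-\phi)w)]\,dt\le\tau+K\bar\omega(\varepsilon+\bar\omega+\|e\|_2).$$

By convexity, the integrand is at least

$$\phi\,[F(t,w)-F(t,0)]\ge\phi\big(\tfrac14c_H|w|^2-e|w|\big)\ge\phi\big(\tfrac18c_H|w|^2-2e^2/c_H\big).$$

Since $\phi$ is bounded below on $[-1/2,1/2]$,

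$$\|w^{[1/6]}\|_2^2\le K(\tau+\|e\|_2^2+\varepsilon^3+\varepsilon\delta+\delta^2).$$

For small $\varepsilon_2$, the right side is at most $\varepsilon^2/4+K(\tau+\|e\|_2^2+\delta^2)$. ∎

## C Proofs

### C.1 Preliminary Estimates

With $u=u_0+ht$, define

$$B_n(t):=h^{-k}\{S_n(u)-S_n(u_0)\},$$

$$F_n(t,v):=h^{-2k}\big\{m_n(u,\beta(u)+\zeta_n+h^kv)-m_n(u,\beta(u)+\zeta_n)\big\}.$$

Note that $h^{-k}=\sqrt{n/h}\le n^{2/3}$. Put $\epsilon_n:=(h^{1/2}+n^{-1/12})\log n$, which tends to zero. For a small constant $r_0>0$, we regard $B_n$ and $w_n$ as elements of $L^2_{\rm loc}(\mathbb R)$ by setting them to zero where $h|t|>3r_0$.

**Lemma C.1.** *Under Assumptions QR, LD and AP, the following hold for every sufficiently small $r_0$, with $K$ independent of $r_0$.*

*(a) With probability tending to one, $|\zeta_n|\le\sqrt{\log n/n}$, and for all $h|t|\le3r_0$ and $h^k|v|\le r_0$,*

$$|\nabla F_n(t,v)-Hv+B_n(t)|\le K\big(h|t|+h^k|v|+1/\log n\big)|v|+\epsilon_n(1+|t|). \tag{6}$$

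*(b) On $h|s|,h|t|\le3r_0$ we have $\mathbb E|B_n(t)-B_n(s)|^2\le K|t-s|$. Moreover, $B_n\Rightarrow B$ in $L^2_{\rm loc}$.*

*(c) $\int_{|u-u_0|\le3r_0}|\hat\beta_n-\beta|\,du=o_p(1)$.*

*Proof.* (a) With probability tending to one, for all $b,\tilde b$ near $\beta(u_0)$,

$$\big|(\mathbb P_n-\mathbb E)X(\mathbf 1\{Y\le X'b\}-\mathbf 1\{Y\le X'\tilde b\})\big|\le K\Big(\sqrt{\frac{|b-\tilde b|\log n}{n}}+\frac{\log n}n\Big). \tag{7}$$

On a grid of mesh $1/n$, this follows from Bernstein's inequality for the cluster averages and a union bound, since the variance is at most $K|b-\tilde b|$. Rounding to a grid point $b$ costs at most $K(\mathbb P_n+\mathbb E)\mathbf 1\{|Y-X'b|\le K/n\}$. By the same inequality, this is at most $K\log n/n$ uniformly over the grid.

A subgradient of $m_n(u,\cdot)$ is $s_n(u,b):=\mathbb P_nX(\mathbf 1\{Y\le X'b\}-u)$, and $\mathbb ES_n(u)=0$ for $u$ near $u_0$. By (7) and the Lipschitz density,

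$$|s_n(u,\beta(u)+z)-Hz+S_n(u)|\le K\Big((|u-u_0|+|z|)|z|+\sqrt{\frac{|z|\log n}n}+\frac{\log n}n\Big) \tag{8}$$

for small $|u-u_0|$ and $|z|$. Chebyshev's inequality bounds $\zeta_n$. Substitute $z=\zeta_n+h^kv$, and use $H\zeta_n=S_n(u_0)$ and $\sqrt{a\log n/n}\le a/\log n+(\log n)^2/n$. This gives (6).

(b) For $s<t$, the summands of $S_n(u_0+ht)-S_n(u_0+hs)$ are

$$X\big(h(t-s)-\mathbf 1\{X'\beta(u_0+hs)<Y\le X'\beta(u_0+ht)\}\big).$$

They are bounded and centered, with second moment at most $Kh(t-s)$. This proves the moment bound. For fixed $s,t$, their covariance matrix is $h(t-s)\Sigma+o(h)$. Covariances between disjoint intervals, or between different members of a cluster, are $O(h^2)$. Since $nh\to\infty$, Lindeberg's theorem gives convergence of the finite-dimensional distributions. The moment bound allows approximation by step functions uniformly in $n$, so the convergence holds in $L^2_{\rm loc}$.

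(c) For each $u$, convexity and Assumption QR give $\inf_bm_n(u,b)\to\mathbb E\rho_u(Y-X'\beta(u))$ almost surely. The nonnegative variable $m_n(u,\beta(u))-\inf_bm_n(u,b)$ has mean at most $\mathbb E|Y|$, and by Fatou's lemma this mean tends to zero. Its integral over $u$ is therefore $o_p(1)$.

Since $M_n$ is Lipschitz in $L^1$, Assumption AP gives $M_n(\hat\beta_n)\le M_n(\beta)+o_p(1)$. Consequently

$$\int_0^1\big[m_n(u,\hat\beta_n(u))-m_n(u,\beta(u))\big]_+du=o_p(1).$$

Fix a small $a>0$. By (7), $S_n$ is uniformly $o_p(1)$ near $u_0$. Thus (8) implies, with probability tending to one, that

$$m_n(u,\beta(u)+z)-m_n(u,\beta(u))\ge c_Ha|z|/8$$

for $|z|=a$ and $|u-u_0|\le3r_0$. By convexity this extends to $|z|\ge a$. The integral in (c) is therefore at most $6r_0a+o_p(1)$, and $a$ is arbitrary. ∎

### C.2 Uniqueness of the Projection

If $w$ is a projection of $B$, then for every $s\in\mathbb R$,

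$$w_s:=w(s+\cdot)-H^{-1}B(s)\quad\text{is a projection of}\quad B_s:=B(s+\cdot)-B(s). \tag{9}$$

Lemma B.3 applies to every rescaling of a projection, with $\mathcal L=D^k$, $\lambda=\kappa$ and $\delta=\tau=0$. By (P2), $\|w^{[R]}\|_2\to0$ as $R\to\infty$. We may therefore iterate the lemma downward from a large scale. It follows that for each $\varepsilon\in(0,\varepsilon_2]$ there is $c(\varepsilon)>0$ such that

$$\sup_{j\ge1}\|B^{[6^jR]}\|_2\le c(\varepsilon)\quad\Longrightarrow\quad\|w^{[R]}\|_2\le\varepsilon. \tag{10}$$

**Lemma C.2.** *Almost every Brownian path has at most one projection.*

*Proof.* Call an integer $s$ *good* if $|B_s(t)|\le A+|t|$ for all $t$. Fix $A$ so large that this has positive probability. The increments of $B$ are ergodic, so almost surely there are good integers arbitrarily far in both directions.

Let $w^1,w^2$ be projections of such a path, and put $d:=w^2-w^1$. By (10) and Lemma B.1, we can fix $R$ so large that $\|(w_s^i)^{[R]}\|_1$ and $\|(w_s^i)^{[R]}\|_*$ are as small as we wish, uniformly over good $s$ and $i=1,2$.

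Take good integers $s_-,s_+$ with $s_+-s_->6R$. Let $\phi$ rise smoothly from zero to one on $[s_--R,s_-+R]$ and fall back to zero on $[s_+-R,s_++R]$, with fixed profiles. The functions $w^1+\phi d/2$ and $w^2-\phi d/2$ satisfy (P1) up to the errors $\pm[D^k,\phi]d/2$.

Apply Lemma B.2 at scale $R$ around $s_-$ and $s_+$, after recentering as in (9). This produces competitors for $w^1$ and $w^2$ in (P3). The corrections are supported within $2R$ of $s_\pm$ and are bounded by $K\Delta$, where

$$\Delta:=\sum_{\pm}\sum_{j<k}\int_{s_\pm-R}^{s_\pm+R}|D^jd|\,dt.$$

Here $K$ depends on $R$ and $A$, but not on $s_\pm$. On those supports, $d$ and $Hw^i-B$ are bounded uniformly in $s_\pm$, and so is $\Delta$. The corrections therefore change the criteria by at most $K\Delta$.

Since $\Phi_B$ is quadratic,

$$\Phi_B(t,w^1+\tfrac\phi2d)+\Phi_B(t,w^2-\tfrac\phi2d)-\Phi_B(t,w^1)-\Phi_B(t,w^2)=-\tfrac\phi2\big(1-\tfrac\phi2\big)d'Hd.$$

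Adding the two inequalities (P3) gives

$$\int_{s_-+R}^{s_+-R}|d|^2dt\le K\Delta.$$

Let $s_\pm\to\pm\infty$. As $\Delta$ is bounded, $d\in L^2(\mathbb R)$. Hence $d(s_\pm+\cdot)\to0$ in $L^2[-R,R]$. Lemma B.1 and Helly's theorem then give $\Delta\to0$, so $d=0$. ∎

### C.3 Proof of Theorem 3.1

*Step 1: Tightness.* Let $\Omega_n$ be the event that the bounds in Lemma C.1(a) hold and $\tau_n\le h^{2k+1}$. Its probability tends to one. Take $r_0$ small and $n$ large, and work on $\Omega_n$.

For $1\le R\le r_0/h$, write $r=Rh$. The function $w_n^{[R]}$ is feasible for the standard pair

$$\mathcal L_r:=D^k+\sum_{j<k}r^{k-j}a_j(u_0+rt)D^j,\qquad\lambda_r(t):=\mathcal A(\beta+\zeta_n)(u_0+rt),$$

with the rescaled knot set, for which $\delta\le1/R$. A competitor $\bar w$ as in Lemma B.3 corresponds to a function $b$ with

$$|D^j(b-\beta-\zeta_n)|\le K_2r_0\qquad\text{for }j<k,\ |u-u_0|\le2r.$$

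By Assumption SL, this $b$ belongs to $\mathcal B_n$ when $r_0$ is small. By (6), Lemma B.3 therefore applies to the loss $R^{-2k}F_n(Rt,R^kv)$, with $\tau\le R^{-2}$ and $e=e_n^{[R]}$, where $e_n(t):=|B_n(t)|+\epsilon_n(1+|t|)$.

Let $N$ be the largest integer with $6^Nh\le r_0/2$, and define

$$E_j:=\|w_n^{[6^j]}\|_2,\qquad d_j:=\|e_n^{[6^j]}\|_2+6^{-j},\qquad\Xi_n:=\sum_{j=0}^N2^jd_j.$$

Lemma C.1(b) and $k\ge2$ give $\mathbb Ed_j\le K6^{-j}$, so $\Xi_n=O_p(1)$. Lemma C.1(c), together with Lemma B.1 at $R=r_0/h$, gives $E_N=o_p(1)$.

Lemma B.3 states that $E_{j-1}\le E_j/2+K_3d_j$ whenever $E_j+6^{-j}\le\varepsilon_2$. Downward induction from $N$ yields

$$E_j\le E_N+K_3\Xi_n2^{-j}\quad\text{for all }j\le N\text{ with }E_N+(K_3+1)\Xi_n2^{-j}\le\varepsilon_2. \tag{11}$$

For a large fixed $j$, this condition holds with probability close to one for all large $n$. By Lemma B.1, on every compact set the derivatives of $w_n$ of order below $k$, and the total variation of $D^kw_n$, are $O_p(1)$. In particular, $w_n$ is tight in $L^2_{\rm loc}$.

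*Step 2: Every limit is a projection.* Take a subsequence along which

$$\big(B_n,\ w_n,\ \Xi_n,\ E_N,\ \tau_n/h^{2k+1},\ t_n,\ \mathbf 1_{\Omega_n}\big)\Rightarrow(B,w,\Xi,0,0,t,1).$$

By Skorokhod's theorem we may assume almost sure convergence, attaching the samples through their conditional distributions. Fix a sample point.

By (11), Lemma B.1 and Helly's theorem, $D^jw_n\to D^jw$ locally uniformly for $j\le k-2$, and in $L^1_{\rm loc}$ for $j=k-1$. The lower-order coefficients of $\mathcal L_h$ tend to zero, and $\lambda_h\to\kappa$ locally uniformly. Since $C$ is closed, $w$ satisfies (P1). By (11), $\|w^{[6^j]}\|_2\le K_3\Xi2^{-j}$ for large $j$, so Lemma B.1 gives (P2).

Let $\bar w$ be a competitor in (P3). Choose $R=6^j$ so large that $\bar w=w$ outside $[-R/2,R/2]$ and

$$\|w^{[R]}\|_1+\|\bar w^{[R]}\|_1<\varepsilon_1/2.$$

Let $\phi$ be a smooth cutoff that equals one on $[-R/2,R/2]$ and is supported in $[-R,R]$. Then

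$$\mathcal L_h\big(\phi\bar w+(1-\phi)w_n\big)+\lambda_h=\phi(D^k\bar w+\kappa)+(1-\phi)(\mathcal L_hw_n+\lambda_h)+f_n,$$

where

$$f_n=\phi\big[(\mathcal L_h-D^k)\bar w+\lambda_h-\kappa\big]+[\mathcal L_h,\phi](w-w_n)\to0\quad\text{in }L^1.$$

Also $\delta_n/h\to0$. Lemma B.2 at scale $R$ therefore gives feasible functions $\bar w_n$ that equal $w_n$ outside $[-2R,2R]$. On that interval they converge uniformly to $\bar w$, and their derivatives of order below $k$ are bounded. By Assumption SL, they correspond to elements of $\mathcal B_n$ for large $n$. Hence

$$\int[F_n(t,w_n)-F_n(t,\bar w_n)]\,dt\le\tau_n/h^{2k+1}\to0.$$

By (6), $F_n(t,v)-\frac12v'Hv+v'B_n(t)\to0$ uniformly on compact sets. Passing to the limit proves (P3).

*Step 3: Conclusion.* Take two subsequential limit laws, possibly equal. Realize them as $(B,w^1)$ and $(B,w^2)$, with $w^1,w^2$ conditionally independent given $B$. The relation "$w$ is a projection of $B$" is coanalytic, hence universally measurable, so both functions are almost surely projections. By Lemma C.2 they coincide. Thus the limit law is unique, and the limit is a measurable function $W$ of $B$. This proves (i).

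By (9) and uniqueness, $(DW,\dots,D^{k-1}W)$ is stationary. Since $D^{k-1}W$ has countably many jumps, Fubini's theorem shows that it is almost surely continuous at any fixed $t$.

In the representation of Step 2, for each $\ell\in C^*$ the functions $s\mapsto\ell'D^{k-1}w_n(s)+Ks$ are nondecreasing near $t$, by Lemma B.1. They converge in $L^1$ to a function that is continuous at $t$. Hence $D^{k-1}w_n(t_n)\to D^{k-1}W(t)$. The lower derivatives converge locally uniformly, and (ii) follows. ∎

### C.4 Proof of Theorem 3.2

(i) Stationarity was shown above. The function $(-1)^kW(-t)$ is a projection of $(-1)^kB(-t)$, which has the law of $B$. By uniqueness, it has the law of $W$. Its derivative of order $k-1$ at zero is almost surely $-D^{k-1}W(0)$.

(ii) Take $\varepsilon=\varepsilon_2$ in (10). When the premise holds, Lemma B.1 gives $|D^{k-1}W(0)|\le KR$. By Brownian scaling and the reflection principle, the premise fails with probability at most

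$$\sum_{j\ge1}K\exp\{-(6^jR)^{2k-1}/K\}.$$

For $R\ge1$, this is at most $K\exp(-R^{2k-1}/K)$.

(iii) Put $\mu:=D^kW+\kappa$. We first construct a Lagrange multiplier, and then show that it touches the boundary of $C^*$ only on a null set.

*The multiplier.* Fix a path and a large $R$. Let $\mu_0:=\chi(\cdot/R)\mu$, and choose $\Lambda_0$ with $(-1)^kD^k\Lambda_0=HW-B$. Suppose that $\bar\mu\in C$ is a finite measure on $[-R,R]$ with the same moments of order below $k$ as $\mu_0$. Then $\bar\mu-\mu_0=D^kv$ for a compactly supported $v$, and $W+\vartheta v$ satisfies (P1) for $\vartheta\in[0,1]$. By (P3),

$$\int\Lambda_0'\,d(\bar\mu-\mu_0)=\int(HW-B)'v\,dt\ge0.$$

So $\mu_0$ solves a linear program with finitely many moment constraints.

After rescaling by $R$, the moments of $\mu_0$ differ from those of $\chi\kappa$ by $O(\|W^{[R]}\|_1)$, which tends to zero. The measures $\chi(\kappa+q)$, with $q$ a small vector polynomial of degree below $k$, lie in $C$. Their moments fill a neighborhood of those of $\chi\kappa$. For large $R$, the moment vector of $\mu_0$ is therefore interior to the domain of the convex value function of the program. The value function is finite there, so it has a subgradient.

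Subtracting the corresponding polynomial from $\Lambda_0$, we obtain $\Lambda$ such that $\int\Lambda'\,d(\bar\mu-\mu_0)\ge0$ for every finite measure $\bar\mu\in C$ on $[-R,R]$. Hence $\Lambda\in C^*$ on $[-R,R]$ and $\int\Lambda'\,d\mu_0=0$. On $(-R,R)$, the measure $\mu$ is thus carried by the contact set $\{t:\Lambda(t)\in\partial C^*\}$.

*The contact set is null.* Let $Z_t$ be $(-1)^{k+1}$ times the $k$-fold integral of $B_t$ from zero. Since $W$ is locally Lipschitz,

$$\Lambda(t+s)=P(s)+Z_t(s)+O(s^{k+1})$$

for some vector polynomial $P$ of degree at most $k$.

For an integer $M$ and $r=2^{-i}$, consider such polynomials with coefficients bounded by $M$. Choose an $r^{k+1}$-net of them, in the supremum norm on $[0,1]$, with $O(r^{-p(k+1)^2})$ elements. For $P$ in the net, let $V_P$ be the Lebesgue measure of

$$\{s\in[0,r]:\operatorname{dist}(P(s)+Z_t(s),\partial C^*)\le Mr^{k+1}\}.$$

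If $t$ is a density point of a contact set, then for some $M$ we have $\max_PV_P\ge r/2$ for all small $r$. We show that, for fixed $t$ and $M$, this has probability zero.

Let $0\le s'<s$. Given $B_t$ on $[0,s']$, the vector $Z_t(s)$ is Gaussian with covariance proportional to $(s-s')^{2k+1}\Sigma$. The $a$-neighborhood of $\partial C^*$ meets each line parallel to a fixed interior vector of $C^*$ in a set of length $O(a)$. So the conditional probability that $s$ belongs to the displayed set is at most

$$\min\{1,\ Kr^{k+1}(s-s')^{-k-1/2}\}.$$

The integral of this bound over $s>s'$ is at most $Kr^{1+1/(2k+1)}$. Successive conditioning gives

$$\mathbb EV_P^m\le m!\,\big(Kr^{1+1/(2k+1)}\big)^m,\qquad\text{so}\qquad\mathbb P(V_P\ge r/2)=O\big(r^{m/(2k+1)}\big)$$

for every integer $m\ge1$. For large $m$, a union bound gives $\mathbb P(\max_PV_P\ge r/2)\to0$.

By Fubini's theorem and the Lebesgue density theorem, almost surely every contact set is null. Hence $\mu$ is singular.

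*No atoms.* It follows that $x'D^{k-1}W$ has pointwise derivative $-x'\kappa\ne0$ almost everywhere. Each of its level sets is therefore null. Stationarity and Fubini's theorem give $\mathbb P(x'D^{k-1}W(0)=a)=0$ for every $a$. ∎

### C.5 Proof of Corollary 3.3

By Theorem 3.1, the errors in the derivatives of order below $k-1$ are $o_p(h)$. The normalized error in each group thus converges to $x'D^{k-1}W(0)$, which gives the length bound. By Theorem 3.2, this limit is symmetric and has no atom at zero. Each estimate therefore falls strictly on a given side of $\theta$ with probability tending to $1/2$. The groups are independent, so all of them fall on the same side with probability tending to $2^{1-G}$. ∎

### C.6 Proof of Theorem 4.1

The cone $C_{\mathcal X}$ contains no line because $\mathcal X$ spans $\mathbb R^p$. Since $\mathcal X$ is compact, every $v$ with $x'v>0$ on $\mathcal X$ is interior to it.

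By (1), $\beta$ is $C^2$ near $u_0$, each $x'\beta$ is continuous and strictly increasing, and

$$x'D\beta(u_0)=(I-1)\,x'\{\gamma(u_0)-\beta(u_0)\}/u_0>0.$$

The bid density satisfies $f(x'\beta(u)\mid x)=1/x'D\beta(u)$. Assumptions QR, LD and SL follow. For AP(b), use $\beta$ itself if $\Gamma_n=(0,1)$. Otherwise apply $T$ to a step-function interpolant of $\gamma$. Theorem 3.1 and Corollary 3.3 now give the first two claims.

For the last claim, take $\Gamma_n=(0,1)$. We show that the polynomials in $\mathcal B_n$ are dense in it for the $L^1$ norm. Let $b\in\mathcal B_n$ and $g:=b+uDb/(I-1)$. Each $x'b$ is monotone and integrable, so $ub(u)\to0$ as $u\to0$. Integrating $D(u^{I-1}b)=(I-1)u^{I-2}g$ gives $b=Tg$.

Let $g_a(u):=g(\min\{\max\{u,a\},1-a\})$. Dominated convergence, applied to each tail of the monotone functions $x'g$, gives $Tg_a\to b$ in $L^1$ as $a\to0$. The Bernstein polynomials of $g_a$ have derivatives in $C_{\mathcal X}$ and converge to $g_a$ boundedly almost everywhere. The map $T$ sends them to polynomials in $\mathcal B_n$, which proves density.

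By (4), Kono's estimator minimizes $M_n$ over the polynomials in $\mathcal B_n$ of a given maximal degree. For each sample, its gap $\tau_n$ thus decreases to zero as the degree grows. Choose $\bar J_n$ so that the gap is at most $n^{-2}$ with probability at least $1-1/n$. ∎

### C.7 Proof of Theorem 4.2

Assumptions QR, LD and SL are checked as before, and AP(b) is immediate if $\Gamma_n=(0,1)$. For finite $\Gamma_n$, let $(1-u)\gamma_n(u)$ interpolate $(1-u)\gamma(u)$ linearly between the points of $\Gamma_n\cup\{0,1\}$. The virtual value coefficient of $\gamma_n$ is the cell average of $\alpha$, so regularity is preserved. The function $\gamma_n$ moves monotonically along the segments joining successive values of $\gamma$, and it is constant on the last cell. Hence $T\gamma_n\in\mathcal B_n$, and $T\gamma_n\to\beta$ uniformly.

Theorem 3.1, with $h=n^{-1/5}$, gives the limit of $\hat\gamma_n(u_0)$. For each $t$, it also gives

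$$h^{-1}\{x'\hat\alpha_n(u_0+ht)-v_*\}\Rightarrow t\,x'D\alpha(u_0)-\xi,\qquad\xi:=\frac{u_0(1-u_0)}{I-1}\,x'D^2W(0),$$

where we used stationarity. The variable $\xi$ has no atoms, by Theorem 3.2.

Since $x'\hat\alpha_n$ is nondecreasing and right-continuous, $\hat u_n\le u_0+ht$ holds exactly when $x'\hat\alpha_n(u_0+ht)\ge v_*$. Therefore

$$(\hat u_n-u_0)/h\Rightarrow\xi/x'D\alpha(u_0).$$

The locally uniform bounds in Theorem 3.1 give $\hat\gamma_n(\hat u_n)-\gamma(\hat u_n)=O_p(h^2)$. Hence

$$\hat r_n-r^*=x'D\gamma(u_0)(\hat u_n-u_0)+o_p(h),$$

which is the stated limit. It is symmetric and has no atoms, so the argument of Appendix C.5 gives the coverage and the length. ∎
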